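# Finite Optimal Order of Directly Coupled Equilibrium Observers for Quantum Harmonic Oscillators, with an Exact Mode Count in the Phase-Insensitive Regulator Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many modes an optimal coherent observer needs when it is directly coupled to a closed quantum harmonic oscillator. Performance is measured by a discounted mean square error with a penalty on back-action. We first consider equilibrium observers, whose isotropic initial covariance is preserved by their own free dynamics. For every plant with a positive semi-definite energy matrix, the infimum of the cost over such observers of all orders is attained at a finite order. For a phase-insensitive one-mode plant which is hotter than the observer, we convert the synthesis of a passive observer of any fixed order into a convex program with a unique solution, using Calogero-Moser coordinates. In the regulator case of this problem (zero observer readout), we obtain an exact formula for the order at which the cost saturates, together with its asymptotics. The resulting passive observer with vacuum initial state is optimal among all admissible linear time-invariant observers, including active ones in squeezed states. This last result extends to multimode regulator problems whose data are diagonal in the normal modes.

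## I. INTRODUCTION

In coherent quantum control and filtering [5], a quantum plant is connected to another quantum system without intermediate measurements. A particularly simple connection is direct coupling, where the plant and the observer together form a closed quantum harmonic oscillator (QHO) [3], [4]. Vladimirov and Petersen [1] posed a coherent quantum filtering (CQF) problem for such systems. Its cost is a discounted mean square estimation error plus a quadratic penalty on the back-action of the observer. They derived first-order conditions of optimality and left the existence and uniqueness of solutions open. Their later paper [2] adds small-gain bounds and a homotopy method for a class of observers of the same dimension as the plant.

In [1], [2], the dimension of the observer is fixed in advance. We ask whether an additional mode always helps.

There is a reason to expect that it does. A closed system with finitely many modes cannot dissipate, and damping emerges only in the limit of an infinite bath [6], [7]. Indeed, we will see in a one-mode example that every additional mode lowers the cost if the initial fluctuations of the observer are formally set to zero.

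The uncertainty principle rules out this idealization, and the answer then changes. Our results are as follows.

1. For any plant with a positive semi-definite energy matrix, some observer with finitely many modes is optimal among the equilibrium observers of all orders (Theorem 1). The coupling matrix is unrestricted. The equilibrium assumption cannot be omitted.
2. For a phase-insensitive one-mode plant which is hotter than the observer, the CQF problem over passive observers of a fixed order is equivalent to a convex program with a unique solution (Theorem 2).
3. In the regulator case of that problem, the optimality conditions of [1] have exactly one minimal passive solution of each order up to a number $m_*$, modulo unitary equivalence, and none of higher order. The number $m_*$ is obtained by rounding a Lagrange multiplier (Theorem 3), and we find its asymptotic behaviour (Theorem 5).
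4. In the same regulator case, neither active couplings nor squeezing improve on the passive optimum, and $m_*$ is also the saturation order of the unrestricted problem. This extends to multimode plants with diagonal data, including the cooling of any positive definite QHO from a Gibbs state (Theorem 4).

Several tools come from other areas. Deducing the finite support of an optimal measure from analyticity goes back to Smith's work on channel capacity [8]; see [9] for finitely supported minimizers of interaction energies. The coordinates in Lemma 3 are an instance of the rank-one construction of Calogero-Moser systems [10], in the form used for the hyperbolic Sutherland model [11], [12]. The asymptotic analysis uses Stieltjes' relations for Laguerre zeros [13] and the parabolic density of Epanechnikov [14]. To our knowledge, these tools have not been applied to the CQF problem, and the results listed above are new.

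Section II states the problem. Section III describes equilibrium observers by matrix measures, and Section IV proves that an optimal one has finite order. Section V gives the convex reformulation, and Section VI counts the modes. Section VII removes the passivity constraint. Section VIII treats two limiting regimes, and Section IX concludes.

## II. DISCOUNTED FILTERING PROBLEM WITH FREE OBSERVER ORDER

We use the model of [1]. The plant has a vector $X$ of $n$ self-adjoint variables with $[X,X^{\mathrm T}]=2i\Theta_1$, where $\Theta_1$ is real, antisymmetric and nonsingular. An observer of *order* $m$ has $m$ modes, with variables $\xi=(q_1,p_1,\dots,q_m,p_m)^{\mathrm T}$ and commutation matrix

$$\Theta_2=\tfrac12 I_m\otimes\mathbf J,\qquad \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The joint vector $\mathcal X=(X^{\mathrm T},\xi^{\mathrm T})^{\mathrm T}$ evolves under the Hamiltonian $\frac12\mathcal X^{\mathrm T}R\mathcal X$:

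$$\dot{\mathcal X}=\mathcal A\mathcal X,\qquad \mathcal A:=2\Theta R,\qquad \Theta:=\operatorname{diag}(\Theta_1,\Theta_2),\qquad R:=\begin{bmatrix}K&L\\L^{\mathrm T}&M\end{bmatrix}. \tag{1}$$

The plant energy matrix $K\succeq0$ is given, while the constant real matrices $L$ and $M=M^{\mathrm T}$ are to be chosen. In particular,

$$\dot X=AX+B\eta,\qquad A:=2\Theta_1K,\qquad B:=2\Theta_1,\qquad \eta:=L\xi, \tag{2}$$

and the spectrum of $A$ is purely imaginary. The initial second moments are

$$\Sigma:=\operatorname{Re}\mathbf E(\mathcal X_0\mathcal X_0^{\mathrm T})=\operatorname{diag}(\Sigma_1,\Sigma_2).$$

The uncertainty relation $\Sigma+i\Theta\succeq0$ implies that $\Sigma\succ0$.

The observer is *admissible* if the spectrum of $\mathcal A$ lies in the strip $|\operatorname{Re}s|<1/(2\tau)$, where $\tau>0$ is the horizon. The cost to be minimized is

$$\mathcal Z:=\frac1\tau\int_0^\infty e^{-t/\tau}\,\mathbf E\big(E^{\mathrm T}E+\lambda\eta^{\mathrm T}\Pi\eta\big)\,dt,\qquad E:=S_1X-S_2\xi, \tag{3}$$

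with $\lambda>0$ and $\Pi\succ0$. In order to compare different orders, we fix a readout matrix $S_0$ on the first $m_0$ modes and put $S_2=[S_0\ \ 0]$ for $m\ge m_0$. The case $m_0=0$, that is, $S_2=0$, is the *regulator problem*.

The substitution $(R,\lambda,\tau)\mapsto(\tau R,\lambda/\tau^2,1)$ preserves both admissibility and the cost. **We therefore set $\tau=1$ from now on.**

Fix $\sigma\ge\frac12$. An *equilibrium observer* is one with

$$\Sigma_2=\sigma I_{2m},\qquad M\Theta_2=\Theta_2M. \tag{4}$$

The second condition says precisely that the uncoupled observer would preserve $\Sigma_2$. The value $\sigma=\frac12$ corresponds to the vacuum. There is no constraint on $L$ or on the signs of the eigenvalues of $M$. An equilibrium observer is *passive* if, in addition, $R\Theta=\Theta R$. We will use this notion for plants with $\Theta_1=\frac12I_{n/2}\otimes\mathbf J$.

## III. SPECTRAL MEASURES OF EQUILIBRIUM OBSERVERS

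Under (4), a unitary transformation takes the operators $(q_k+ip_k)/\sqrt2$ to normal modes $b_1,\dots,b_m$ with real frequencies $\omega_k$. Then, for some $l_k\in\mathbb C^n$,

$$\eta=\sum_k(l_kb_k+\bar l_kb_k^\dagger),\qquad \dot b_k=-i\omega_kb_k-il_k^*X. \tag{5}$$

The first $m_0$ original annihilation operators form a vector $\sum_ku_kb_k$, where $u_k\in\mathbb C^{m_0}$ and $\sum_ku_ku_k^*=I$. We associate with the observer the matrix measure

$$\mu=\begin{bmatrix}\mu_{11}&\mu_{12}\\ \mu_{21}&\mu_{22}\end{bmatrix}:=\sum_kv_kv_k^*\,\delta_{\omega_k},\qquad v_k:=\begin{bmatrix}l_k\\u_k\end{bmatrix}. \tag{6}$$

Conversely, every finitely supported positive semi-definite measure with $\mu_{22}(\mathbb R)=I$ arises in this way. To see this, split its atoms into rank-one terms and complete the rows of $[u_1\ \dots\ u_m]$ to a unitary matrix.

Put $S:=\frac1{\sqrt2}S_0(I_{m_0}\otimes(1,-i)^{\mathrm T})$ and

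$$C:=\begin{bmatrix}S_1\\0\end{bmatrix},\qquad D:=\begin{bmatrix}0&-S\\ \sqrt{\lambda\Pi}&0\end{bmatrix},\qquad D_0:=[I_n\ \ 0].$$

For any finite positive semi-definite measure $\mu$ and $\operatorname{Re}s>0$, define

$$G_D(s):=\int\Big(\frac{-iD\mu(d\omega)}{s+i\omega}+\frac{i\,\overline{D\mu(d\omega)}}{s-i\omega}\Big)D_0^{\mathrm T}.$$

Let $G$ be the same expression with $D_0$ in place of $D$, and put

$$\Phi:=(sI-A-BG)^{-1},\qquad T:=(C+G_D)\Phi,\qquad W:=D+TBD_0. \tag{7}$$

We denote the line $\operatorname{Re}s=\frac12$ by $\ell$.

**Lemma 1.** *An equilibrium observer is admissible if and only if $\Phi$ has no poles in $\operatorname{Re}s\ge\frac12$. In this case,*

$$\mathcal Z=\frac1{2\pi}\int_\ell\Big(\operatorname{Tr}(T\Sigma_1T^*)+2\sigma\int\frac{\operatorname{Tr}(W\mu(d\omega)W^*)}{|s+i\omega|^2}\Big)|ds|. \tag{8}$$

*Proof.* By (5), $G$ is the transfer function of the observer from $X$ to $\eta$. Hence

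$$\det(sI-\mathcal A)=\det(sI-2\Theta_2M)\det\Phi(s)^{-1}.$$

The matrix $\Theta_2M$ is antisymmetric, and the spectrum of $\mathcal A$ is symmetric about the imaginary axis. This gives the first assertion.

The vector formed from $E$ and $\sqrt{\lambda\Pi}\,\eta$ equals $CX+\sum_k(Dv_kb_k+\overline{Dv_k}\,b_k^\dagger)$. By (2) and (5), its Laplace transform has the coefficient $T$ at $X_0$ and the coefficient $Wv_k/(s+i\omega_k)$ at $b_k(0)$. The contributions of $X_0$ and of the different modes are uncorrelated, and $\mathbf E(cb_k(0)+\bar cb_k(0)^\dagger)^2=2\sigma|c|^2$. Now (8) follows from the Plancherel theorem. ∎

Since $\frac1{2\pi}\int_\ell|s+i\omega|^{-2}|ds|=1$, formula (8) can be rewritten as

$$\mathcal Z(\mu)=2\sigma\operatorname{Tr}(S^*S)+2\sigma\lambda\operatorname{Tr}(\Pi\mu_{11}(\mathbb R))+\frac1{2\pi}\int_\ell\operatorname{Tr}(T\Sigma_1T^*)|ds|+\int\operatorname{Tr}(Y_\mu\,d\mu), \tag{9}$$

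where

$$Y_\mu(\omega):=\frac\sigma\pi\int_\ell\frac{W^*W-D^*D}{|s+i\omega|^2}\,|ds|.$$

We call a finite positive semi-definite measure *feasible* if $\mu_{22}(\mathbb R)\preceq I$ and $\Phi$ has no poles in $\operatorname{Re}s\ge\frac12$. Its cost is defined by (9). Feasible measures may have a continuous part, which corresponds to an infinite bath.

For a feasible measure, $\Phi$ and $T$ are $O(1/|s|)$ in $\operatorname{Re}s\ge\frac12$. Thus $Y_\mu$ is the Poisson integral of a continuous function vanishing at infinity, so it is real analytic and vanishes at infinity.

The $(2,2)$ block of $Y_\mu$ is zero, and hence (9) does not depend on $\mu_{22}$. Adding an atom with the mass $\operatorname{diag}(0,I-\mu_{22}(\mathbb R))$ therefore leaves the cost unchanged and restores (8).

## IV. FINITENESS OF THE OPTIMAL ORDER

**Lemma 2.** *The cost (9) attains its minimum over the feasible measures.*

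*Proof.* The measure $\mu=0$ is feasible. We first bound $a:=\operatorname{Tr}\mu_{11}(\mathbb R)$ in terms of the cost.

The last $n$ rows of $W$ are $\sqrt{\lambda\Pi}\,(I+G\Phi B)D_0$, and

$$(I+G\Phi B)^{-1}=I-G(sI-A)^{-1}B,\qquad \|G(s)\|\le\frac{2a}{\operatorname{Re}s}.$$

If $\sqrt a\ge\max(1,2\|A\|)$, this inverse has norm at most $1+4\|B\|$ on the line $\operatorname{Re}s=\sqrt a$. The $L^2$ norm of a function in the Hardy space $H^2(\operatorname{Re}s>\frac12)$ does not increase when the line of integration is moved to the right. Applying this to the last term of (8) gives

$$\mathcal Z(\mu)\ge\frac{\sigma\lambda\sqrt a}{\|\Pi^{-1}\|(1+4\|B\|)^2}.$$

Hence a minimizing sequence $\mu^{(k)}$ has bounded mass. Pass to a subsequence which converges to a measure $\mu$ on continuous test functions vanishing at infinity. Then $\mu\succeq0$ and $\mu_{22}(\mathbb R)\preceq I$. The functions $G^{(k)}$ and $G_D^{(k)}$ converge to $G$ and $G_D$ locally uniformly in $\operatorname{Re}s>0$, and they are uniformly bounded in $\operatorname{Re}s\ge\frac12$.

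The last $n$ rows of $T$ are $\sqrt{\lambda\Pi}\,G\Phi$. Since $\Sigma_1\succ0$, the first term of (8) shows that the functions

$$\Phi^{(k)}=(sI-A)^{-1}(I+BG^{(k)}\Phi^{(k)})$$

are bounded in $H^2(\operatorname{Re}s>\frac12)$. Their limit $\Phi$, which is meromorphic in $\operatorname{Re}s>0$, therefore has no poles in $\operatorname{Re}s>\frac12$. By Fatou's lemma, it is square integrable on $\ell$, so it has no poles there either. Thus $\mu$ is feasible.

It follows that $T^{(k)}\to T$ uniformly on $\ell$, with a common bound $O(1/|s|)$. Hence $Y_{\mu^{(k)}}\to Y_\mu$ uniformly, and the last two terms of (9) converge. The second term is lower semicontinuous, so $\mu$ is a minimizer. ∎

**Theorem 1.** *Let $K\succeq0$. For every feasible measure which minimizes (9), the blocks $\mu_{11}$ and $\mu_{12}$ have finite support. Consequently, the infimum of the cost (3) over the admissible equilibrium observers of all orders is attained by an observer of finite order.*

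*Proof.* Let $\mu$ be a minimizer, and let $\mu'\succeq0$ be any finite measure with $\mu'_{22}(\mathbb R)\preceq I$. Since $\Phi$ is bounded in $\operatorname{Re}s\ge\frac12$, the measure $\mu+\epsilon(\mu'-\mu)$ is feasible for small $\epsilon>0$. The first variations of (7) are

$$\delta T=(\delta G_D+TB\,\delta G)\Phi,\qquad \delta W=\delta T\,BD_0.$$

The derivative of the cost at $\epsilon=0$ therefore has the form $\int\operatorname{Tr}(U\,d(\mu'-\mu))$, with a Hermitian function

$$U(\omega)=\operatorname{diag}(2\sigma\lambda\Pi,0)+Y_\mu(\omega)+Y'(\omega).$$

Here $Y'$ collects the terms containing $\delta G$ and $\delta G_D$. Its entries are sums of integrals $\int_\ell y(s)(s\pm i\omega)^{-1}|ds|$ and their conjugates. Each $y$ is integrable, because $\|T\|\|\Phi\|=O(|s|^{-2})$ and $\int|s+i\omega|^{-2}\mu(d\omega)$ is integrable over $\ell$. Thus $Y'$ is real analytic and vanishes at infinity. Also, $U_{22}=0$, since the cost does not depend on $\mu_{22}$.

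The measure $\mu$ minimizes the linear functional $\int\operatorname{Tr}(U\,d\mu')$ over the cone $\mu'\succeq0$ subject to $\mu'_{22}(\mathbb R)\preceq I$. This constraint is strict at $\mu'=0$. The Lagrange multiplier theorem for convex problems under Slater's condition [15, Sec. 8.3] therefore provides a matrix $\Lambda\succeq0$ such that

$$\widehat U(\omega):=U(\omega)+\operatorname{diag}(0,\Lambda)\succeq0\quad(\omega\in\mathbb R),\qquad \int\operatorname{Tr}(\widehat U\,d\mu)=0. \tag{10}$$

Since $\widehat U\succeq0$ and $\widehat U_{22}=\Lambda$, the matrix $\widehat U(\omega)$ annihilates $0\oplus\ker\Lambda$. Consider its restriction to the complementary subspace $\mathbb C^n\oplus\operatorname{ran}\Lambda$. The determinant of this restriction is real analytic and has a positive limit as $|\omega|\to\infty$. Its zero set $F$ is therefore finite.

By (10), $\mu_{11}$ vanishes outside $F$. So does $\mu_{12}$, because $\mu\succeq0$. Finally, restrict $\mu$ to $F$ and add an atom with the mass $\operatorname{diag}(0,I-\mu_{22}(F))$. This preserves $\Phi$ and the cost, and produces a measure of the form (6). ∎

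The discounting makes $U$ analytic, while the initial fluctuations of the observer make $U_{11}$ positive definite at infinity.

The second condition in (4) cannot be dropped from Theorem 1. Take $S_1=0$, $S_0=[1\ \ 0]$ and $\Sigma_2=\sigma I$. Every observer then has positive cost, since $\mathbf E E(0)^2=\sigma$. Let $\phi$ be the arithmetic mean of the first $m$ Laguerre polynomials, so that $\phi(0)=1$ and $\int_0^\infty e^{-t}\phi^2dt=1/m$. For $\epsilon\neq0$, the row $\psi(t)=(\phi(t),\epsilon t,\dots,\epsilon t^{m-1})$ satisfies $\dot\psi=\psi Q$ with a nilpotent matrix $Q$. The uncoupled observer with the Hamiltonian $\operatorname{Re}(p^{\mathrm T}Qq)$ is admissible and has $q_1(t)=\psi(t)q(0)$. Its cost is $\sigma/m+O(\epsilon^2)$, so the infimum over all orders is zero and is not attained.

## V. CONVEX REFORMULATION IN CALOGERO-MOSER COORDINATES

We now consider a phase-insensitive one-mode problem:

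$$\Theta_1=\tfrac12\mathbf J,\qquad K=\varpi I_2,\qquad \Sigma_1=(\sigma+\Delta)I_2,\qquad S_1=\Pi=I_2,\qquad S_0=\gamma I_2. \tag{11}$$

Here $\varpi\ge0$, $\Delta>0$ and $\gamma\ge0$. We take $m_0=1$ if $\gamma>0$, and $m_0=0$ if $\gamma=0$. For $\sigma=\frac12$, the parameter $\Delta$ is the initial mean number of quanta in the plant.

With a passive observer, the vector of all $m+1$ annihilation operators evolves by the unitary matrix $e^{-it(\varpi I+\Omega)}$. Here $\Omega$ is an arbitrary Hermitian matrix with $e^*\Omega e=0$, and $e$ is the basis vector corresponding to the plant. Every passive observer is thus admissible. We call it *minimal* if $e$ is a cyclic vector for $\Omega$. Any passive observer is, up to a unitary change of its modes, a minimal one supplemented by uncoupled modes.

The symmetrized second moments of the annihilation operators are initially $\sigma I+\Delta ee^*$. Their discounted average is $\sigma I+\Delta P$, where

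$$P:=\int_0^\infty e^{-t}e^{-it\Omega}ee^*e^{it\Omega}dt$$

is the unique solution of

$$P+i[\Omega,P]=ee^*. \tag{12}$$

This is a rank-one case of the Lie-algebraic Lyapunov equation in [1, Lemma 2].

Let $v:=e-\gamma e'$, where $e'$ is the basis vector of the readout mode. Up to unitary equivalence, $v$ is restricted only by $e^*v=1$ and $|v|^2=1+\gamma^2$. By (2) and (3),

$$\tfrac12\mathcal Z=\sigma(1+\gamma^2)+\mathcal V,\qquad \mathcal V:=\Delta v^*Pv+\lambda e^*\Omega(\sigma I+\Delta P)\Omega e. \tag{13}$$

Also, $\|L\|_{\mathrm F}^2=2|\Omega e|^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

For $x>x'\ge0$, define the pair potential

$$\varphi(x,x'):=\frac{\sigma xx'(x+x')+2\Delta(xx')^2}{(x-x')^2}. \tag{14}$$

We extend it by $\varphi(0,0):=0$ and $\varphi(x,x):=+\infty$ for $x>0$.

**Lemma 3.** *Let $\Omega$ be a Hermitian matrix of order $N$ with a cyclic unit vector $e$, where $e^*\Omega e$ need not vanish. Then $P$ has distinct eigenvalues $x_1>\dots>x_N>0$ with sum $1$. In a suitable orthonormal eigenbasis of $P$,*

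$$e_j=\sqrt{x_j},\qquad \Omega_{jk}=\frac{i\sqrt{x_jx_k}}{x_j-x_k}\quad(j\ne k). \tag{15}$$

*All such $x$ and all real diagonal entries $\Omega_{jj}$ occur. Moreover,*

$$e^*\Omega(\sigma I+\Delta P)\Omega e=\sum_jx_j(\sigma+\Delta x_j)\Omega_{jj}^2+\sum_{j<k}\varphi(x_j,x_k). \tag{16}$$

*Proof.* Cyclicity gives $P\succ0$. In an eigenbasis of $P$, equation (12) reads

$$x_j\delta_{jk}+i(x_k-x_j)\Omega_{jk}=e_j\bar e_k.$$

The diagonal equations give $|e_j|^2=x_j$, and we choose the phases so that $e_j>0$. The remaining equations force $x_j\ne x_k$ and give (15). The converse follows from the uniqueness of the solution of (12).

Put $y_j:=1/x_j$ and $w_j:=\sum_{k\ne j}(y_j-y_k)^{-1}$. Then $(\Omega e)_j=\sqrt{x_j}\,(\Omega_{jj}-iy_jw_j)$. The real parts give the first sum in (16), and the imaginary parts give

$$\sum_j(\sigma y_j+\Delta)w_j^2=\sum_{j<k}\frac{\sigma(y_j+y_k)+2\Delta}{(y_j-y_k)^2}=\sum_{j<k}\varphi(x_j,x_k). \tag{17}$$

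The terms with three distinct indices have cancelled here, because they add up to second divided differences of the affine function $\sigma y+\Delta$. ∎

The matrix (15) is the Lax matrix of the hyperbolic Sutherland system, with positions $\frac12\ln x_j$ and momenta $\Omega_{jj}$ [11], [12]. With $\theta_j:=\sqrt{x_j}\,v_j$, the cost (13) leads to the program

$$\Delta\sum_{j=1}^N|\theta_j|^2+\lambda\sum_{j<k}\varphi(x_j,x_k)\longrightarrow\min \tag{18}$$

subject to

$$x_1\ge\dots\ge x_N\ge0,\qquad \sum_jx_j=\sum_j\theta_j=1,\qquad \sum_j\frac{|\theta_j|^2}{x_j}\le1+\gamma^2. \tag{19}$$

If $x_j=0$, we require $\theta_j=0$ and omit the corresponding fraction.

**Theorem 2.** *Suppose (11) holds, and let $m\ge m_0$ and $N=m+1$.*

*(a) The program (18), (19) is convex and has a unique solution.*

*(b) Its value is the minimum of $\mathcal V$ over the passive observers of order $m$. The coupled part of any minimizer is given by (15), with $\Omega_{jj}=0$ and $v_j=\theta_j/\sqrt{x_j}$, on the indices where $x_j>0$.*

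*(c) A minimal observer which is locally optimal among the passive observers of order $m$ is globally optimal among them.*

*Proof.* (a) In terms of $r:=x'/x$,

$$\varphi(x,x')=\sigma x\sum_{k\ge1}k^2r^k+2\Delta\Big(x\sum_{k\ge1}r^k\Big)^2. \tag{20}$$

For a convex function $\phi$, the perspective $x\phi(x'/x)$ is jointly convex. The square of a nonnegative convex function is convex. Hence $\varphi$ is convex, and it is also lower semicontinuous. The set (19) is convex and compact, and the objective is finite at $x=\theta=(1,0,\dots,0)$. A minimizer therefore exists.

Along a segment of minimizers, each convex term of the objective must be affine. This makes $\theta$ constant. Since the first series in (20) is strictly convex and $x_1>0$, it also makes every ratio $x_k/x_1$ constant. The minimizer is thus unique.

(b) For any passive observer, apply Lemma 3 to the cyclic subspace of $e$ and pad $x,\theta$ with zeros. The resulting point satisfies (19). By (13) and (16), its value is at most $\mathcal V$, with equality exactly when all $\Omega_{jj}$ vanish.

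Conversely, take the solution of the program, and define $\Omega$ and $v$ as in the statement. Then $e^*\Omega e=0$ and $e^*v=1$. If $x_N=0$, the missing part of $|v|^2=1+\gamma^2$ can be assigned to an uncoupled mode.

If $x_N>0$, nothing is missing. This is clear for $N=1$. For $N\ge2$, formula (20) gives

$$\partial_x\varphi<0,\qquad \partial_{x'}\varphi>\sigma\qquad(x>x'>0). \tag{21}$$

If the last constraint in (19) were slack, a small transfer from $x_N$ to $x_1$ would lower the objective.

(c) By (16), local optimality forces $\Omega_{jj}=0$. If $\gamma=0$, then $\theta=x$, and the assertion follows from convexity.

Let $\gamma>0$. Then $(x,\theta)$ is a local minimizer with equality in the last constraint of (19). The constraint gradients are independent, because $\theta_j/x_j$ is not constant. Denote the multiplier of that constraint by $\zeta$, and put $z_j:=\theta_j/x_j$. We use three necessary conditions.

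- Stationarity in $\theta$ says that $(\Delta x_j+\zeta)z_j$ does not depend on $j$.
- Stationarity in $x$, together with (21), gives $\zeta(|z_N|^2-|z_1|^2)>0$.
- The variation $\delta\theta=e^{i\phi}(1,0,\dots,0,-1)$ is tangent to the constraints for a suitable phase $\phi$. The second-order condition along it gives $2\Delta+\zeta(x_1^{-1}+x_N^{-1})\ge0$.

The third condition implies $2\zeta>-\Delta(x_1+x_N)$, that is, $|\Delta x_1+\zeta|>|\Delta x_N+\zeta|$. By the first, $|z_1|\le|z_N|$. The second now gives $\zeta>0$. Thus $(x,\theta)$ satisfies the Karush-Kuhn-Tucker conditions of the convex program and is its solution. ∎

## VI. EXACT MODE COUNT IN THE REGULATOR PROBLEM

For $\gamma=0$, the constraints (19) force $\theta=x$, and the objective becomes

$$V(x):=\Delta\sum_jx_j^2+\lambda\sum_{j<k}\varphi(x_j,x_k)=V_1(x)+V_2(x). \tag{22}$$

Here $V_1$ is the part proportional to $\sigma$, and $V_2$ is the part proportional to $\Delta$. They are homogeneous of degrees one and two, respectively. For the observer (15) with $\Omega_{jj}=0$, we have $V_1=\frac12\lambda\sigma\|L\|_{\mathrm F}^2$, and we put

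$$\kappa:=V_1+2V_2=\mathcal Z-2\sigma-\tfrac12\lambda\sigma\|L\|_{\mathrm F}^2. \tag{23}$$

An observer is *stationary* if the derivatives of $\mathcal Z$ with respect to all entries of $L$ and $M$ vanish. These are the optimality conditions of [1, Theorem 1].

**Theorem 3.** *Suppose (11) holds with $\gamma=0$. There is an integer $0\le m_*<2\Delta/(\lambda\sigma)$ with the following properties.*

*(a) For each $m\le m_*$, there is exactly one stationary minimal passive observer of order $m$, up to a unitary change of its modes. For $m>m_*$, there is none.*

*(b) The costs of these observers strictly decrease with $m$. The last one, whose cost and coupling matrix we denote by $\mathcal Z_*$ and $L_*$, is optimal among the passive observers of all orders.*

*(c) The number $m_*$ is the first $m$ for which $\kappa\le\lambda\sigma(m+1)$, and*

$$m_*+1=\Big\lceil\frac{\mathcal Z_*-2\sigma}{\lambda\sigma}-\frac12\|L_*\|_{\mathrm F}^2\Big\rceil. \tag{24}$$

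*In particular, $m_*=0$ if and only if $\lambda\sigma\ge2\Delta$.*

*Proof.* The cost is invariant under a simultaneous phase rotation of all the modes. The fixed points of this orthogonal action on $(L,M)$ are the passive observers. The gradient at a passive observer is therefore a passive direction, and stationarity is equivalent to stationarity within the passive class.

By Lemma 3 and the convexity of $V$, a stationary minimal passive observer has $\Omega_{jj}=0$, and its vector $x$ solves the program with $N=m+1$. By Theorem 2, such an observer exists, and is unique, exactly when this solution has $x_N>0$.

Suppose that this is the case for some $N$, as it is for $N=1$. All the partial derivatives of $V$ at $x$ are then equal, and by Euler's identity their common value is $\kappa$. Applying (21) to the smallest coordinate gives

$$\kappa=\partial_{x_N}V>\lambda\sigma(N-1). \tag{25}$$

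There are two possibilities.

Suppose first that $\kappa>\lambda\sigma N$. By (20), the derivative of $V((1-\epsilon)x,\epsilon)$ at $\epsilon=0$ is $\lambda\sigma N-\kappa<0$. The program with $N+1$ coordinates therefore has a smaller value, and its solution has $x_{N+1}>0$.

Suppose now that $\kappa\le\lambda\sigma N$. Let $x'$ be any feasible vector with more than $N$ coordinates, and put $\epsilon:=\sum_{j>N}x'_j$. By (20), $\varphi(x'_j,x'_k)\ge\sigma x'_k$ for $j<k$. Together with the convexity of $V$ on the ordered cone, this gives

$$V(x')\ge V(x'_1,\dots,x'_N)+\lambda\sigma N\epsilon\ge V(x)+(\lambda\sigma N-\kappa)\epsilon\ge V(x).$$

Hence $x$, padded with zeros, is the unique solution in every higher dimension.

Since $\kappa\le2V(x)\le2\Delta$, inequality (25) shows that the second possibility occurs at some $N<1+2\Delta/(\lambda\sigma)$. Put $m_*:=N-1$. Then $\lambda\sigma(N-1)<\kappa\le\lambda\sigma N$, which is (24). Finally, $\kappa=2\Delta$ for $N=1$. ∎

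Thus $m_*$ is found by solving finitely many convex programs, with a stopping rule that certifies optimality over all orders. For example, if $\lambda\sigma<2\Delta$, the stationary observer of the same dimension as the plant is

$$M=K,\qquad L=gI_2,\qquad g^2=\frac14\Bigg(\sqrt{\frac{\Delta(4+\lambda)}{\lambda(\Delta+2\sigma)}}-1\Bigg).$$

The optimal matrix $\Omega$ does not depend on $\varpi$, so the total energy matrix $R$ is positive definite when $\varpi$ is large enough.

The two-sided inequality behind (24) has a frequency-domain meaning which we will need below. For scalar functions of $t\ge0$, put

$$\langle f,g\rangle:=\int_0^\infty e^{-t}\big(\bar fg+\lambda\dot{\bar f}\dot g\big)dt,\qquad \mathcal F(f):=\Delta\langle f,f\rangle-\lambda\sigma\ddot f(0).$$

For $v=e$, formula (13) says that $\mathcal V=\mathcal F(f)$ with $f(t)=e^*e^{-it\Omega}e$. For the optimal observer, this function is

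$$f_*(t)=\sum_{k=1}^N\rho_ke^{-i\omega_kt},\qquad N=m_*+1. \tag{26}$$

From now on, $\omega_k$ denote the distinct eigenvalues of the optimal $\Omega$. The weights $\rho_k$ are positive and have sum $1$. In this notation,

$$\kappa=2\Delta\langle f_*,f_*\rangle-\lambda\sigma\ddot f_*(0).$$

**Lemma 4.** *The function $f_*$ minimizes $\mathcal F$ over the Fourier transforms of all finitely supported probability measures. Furthermore, the rational function*

$$u(\omega):=\lambda\sigma\omega^2-\kappa+2\Delta\sum_{k=1}^N\rho_k\frac{1+\lambda\omega_k\omega}{1+(\omega-\omega_k)^2} \tag{27}$$

*has the factorization*

$$u(\omega)=\lambda\sigma(\omega^2+c)\prod_{k=1}^N\frac{(\omega-\omega_k)^2}{1+(\omega-\omega_k)^2},\qquad c:=N-\frac\kappa{\lambda\sigma}\in[0,1). \tag{28}$$

*Proof.* Every finitely supported probability measure is the spectral measure of a cyclic pair $(\Omega,e)$. Since (16) does not require $e^*\Omega e=0$, the first assertion follows from Theorem 3.

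The derivative of $\mathcal F$ at $f_*$ in the direction $e^{-i\omega t}-f_*$ equals $u(\omega)$. Hence $u\ge0$ on $\mathbb R$ and $\sum_k\rho_ku(\omega_k)=0$. Each $\omega_k$ is therefore a zero of $u$ of multiplicity at least two. Counting degrees gives (28) with some monic quadratic in place of $\omega^2+c$.

As $\omega\to\infty$, the product in (28) is $1-N\omega^{-2}+O(\omega^{-3})$, while $u=\lambda\sigma\omega^2-\kappa+O(\omega^{-1})$. Comparing the two expansions identifies the quadratic. The inclusion $c\in[0,1)$ is (24). ∎

## VII. OPTIMALITY AMONG ALL LINEAR OBSERVERS

We now allow the plant to have $d$ modes, with $\Theta_1=\frac12I_d\otimes\mathbf J$, and assume that $S_2=0$ and

$$\begin{aligned}K&=\operatorname{diag}(\varpi_j)\otimes I_2,&\qquad \Sigma_1&=\operatorname{diag}(\sigma+\Delta_j)\otimes I_2,\\ S_1^{\mathrm T}S_1&=\operatorname{diag}(\alpha_j)\otimes I_2,& \Pi&=\operatorname{diag}(\pi_j)\otimes I_2,\end{aligned} \tag{29}$$

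where $\varpi_j\ge0$ and $\Delta_j,\alpha_j,\pi_j>0$.

Williamson's theorem [16] brings any $K\succ0$ to this form in suitable canonical variables. Thus, for $\sigma=\frac12$, the assumption covers every positive definite plant in a Gibbs state of positive temperature, with the energy weights $S_1^{\mathrm T}S_1=K$ and $\Pi=B^{\mathrm T}KB$.

Let $m_{*j}$ and $\mathcal Z_{*j}$ be given by Theorem 3 for the parameters $\Delta_j$ and $\lambda_j:=\lambda\pi_j/\alpha_j$. The competing observers may now have arbitrary admissible $(L,M)$ and any initial covariance with

$$\Sigma_2+2i\sigma\Theta_2\succeq0. \tag{30}$$

This includes $\Sigma_2=\sigma I$ and all its symplectic transforms. For $\sigma=\frac12$, it includes every quantum state with finite second moments.

**Theorem 4.** *Suppose $S_2=0$ and (29) holds. Consider the infimum of $\mathcal Z$ over all admissible observers of order $m$ satisfying (30). If $m\ge\sum_jm_{*j}$, this infimum equals $\sum_j\alpha_j\mathcal Z_{*j}$ and is attained by a passive observer. If $m<\sum_jm_{*j}$, it is strictly larger.*

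*Proof.* The stated value is attained by attaching the observer of Theorem 3 to each plant mode and leaving any remaining modes uncoupled.

For an arbitrary observer, write $\mathcal Z=\sum_j\alpha_j\mathcal Z_j$, where $\mathcal Z_j$ is the one-mode cost of the $j$th plant mode with the penalty $\lambda_j$. We will bound each $\mathcal Z_j$ from below.

*Step 1: decomposition of the cost.* On complex row vectors, introduce the indefinite Hermitian form

$$[y,y']:=2iy\Theta y'^*,$$

which is the commutator of $y\mathcal X$ with $(y'\mathcal X)^\dagger$. Let $a_k$ be the row for which $a_k\mathcal X$ is the annihilation operator of the $k$th plant mode. Then $[y,a_k]=ya_k^*$ and $[a_k,a_k]=1$.

Fix $j$, and omit it from $a_j,\varpi_j,\Delta_j,\lambda_j$. Define

$$|y|_0^2:=y\Sigma y^*-\sigma[y,y]-\Delta|[y,a]|^2.$$

We have $\Sigma=\Sigma^0+\sum_k\Delta_k(a_k^*a_k+\overline{a_k^*a_k})$, where $\Sigma^0:=\operatorname{diag}(\sigma I,\Sigma_2)$ satisfies $\Sigma^0\pm2i\sigma\Theta\succeq0$ by (30). Consequently,

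$$|y|_0^2\ge\sum_{k\ne j}\Delta_k|[y,a_k]|^2\ge0,\qquad \sigma[y,y]\ge-\tfrac12|y|_0^2,\qquad |a|_0=0. \tag{31}$$

Thus $|\cdot|_0$ is the seminorm of a positive semi-definite Hermitian form $(\cdot,\cdot)_0$. For a trajectory $y$, write $\|y\|_0^2:=\int_0^\infty e^{-t}|y(t)|_0^2dt$.

Put $\mathcal H:=i\mathcal A-\varpi I$. The identity $\mathcal A\Theta+\Theta\mathcal A^{\mathrm T}=0$ gives $[y\mathcal H,y']=[y,y'\mathcal H]$. By admissibility, the spectrum of $\mathcal H$ lies in the strip $|\operatorname{Im}\omega|<\frac12$. Let

$$g(t):=ae^{-it\mathcal H},\qquad f(t):=[g(t),a].$$

Then $g(t)\mathcal X_0$ is the plant annihilation operator in the rotating frame, and by (2), $\dot g(t)\mathcal X_0$ represents the corresponding components of $B\eta$. Hence

$$\tfrac12\mathcal Z_j=\int_0^\infty e^{-t}(g\Sigma g^*+\lambda\dot g\Sigma\dot g^*)\,dt.$$

The quantities $[g,g]=1$ and $[\dot g,\dot g]=-\ddot f(0)$ are constant in time, so

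$$\tfrac12\mathcal Z_j=\sigma+\mathcal F(f)+\|g\|_0^2+\lambda\|\dot g\|_0^2. \tag{32}$$

*Step 2: expansion about the passive optimum.* Integration using (26) gives

$$\langle f_*,f\rangle=\sum_k\rho_k\big[a(I+\lambda\omega_k\mathcal H)(I+i(\mathcal H-\omega_kI))^{-1},\,a\big].$$

Since $\mathcal H$ is self-adjoint for $[\cdot,\cdot]$, the complex conjugate of this number is obtained by changing $i$ to $-i$ in the resolvent. By (27), it follows that

$$\mathcal F(f)-\mathcal F(f_*)=\Delta\langle f-f_*,f-f_*\rangle+[a\,u(\mathcal H),a]. \tag{33}$$

The last term may be negative for an active observer, and we have to absorb it into $\lambda\|\dot g\|_0^2$. Put

$$h_k(\omega):=\frac{i(\omega-\omega_k)}{1+i(\omega-\omega_k)},\qquad \tilde g:=g\prod_{k=1}^Nh_k(\mathcal H),\qquad \mathcal N(y):=|y(0)|_0^2+\|\dot y\|_0^2.$$

The factorization (28) shows that, for every $t\ge0$,

$$[a\,u(\mathcal H),a]=\lambda\sigma\big([\dot{\tilde g}(t),\dot{\tilde g}(t)]+c\,[\tilde g(0),\tilde g(0)]\big).$$

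Average this identity with the weight $e^{-t}$. By the second inequality in (31) and $0\le c<1$,

$$[a\,u(\mathcal H),a]\ge-\tfrac\lambda2\mathcal N(\tilde g). \tag{34}$$

*Step 3: each factor $h_k$ is a contraction for $\mathcal N$.* Let $y$ be any solution of $\dot y=-iy\mathcal H$, and put

$$z:=y\,(I+i(\mathcal H-\omega_kI))^{-1},\qquad y_+:=y\,h_k(\mathcal H).$$

Then $y=z+y_+$ and $y_+=-\dot z-i\omega_kz$. Therefore

$$|y|_0^2-|y_+|_0^2=|z|_0^2-2\operatorname{Re}(z,\dot z)_0=-e^t\frac d{dt}\big(e^{-t}|z|_0^2\big).$$

The same identity holds with $\dot y,\dot y_+,\dot z$ in place of $y,y_+,z$. Integrating that version gives $\|\dot y\|_0^2-\|\dot y_+\|_0^2=|\dot z(0)|_0^2$, since the boundary term at infinity vanishes by admissibility. Adding the original identity at $t=0$, we obtain

$$\mathcal N(y)-\mathcal N(y_+)=|z(0)-\dot z(0)|_0^2\ge0.$$

After $N$ applications, $\mathcal N(\tilde g)\le\mathcal N(g)=\|\dot g\|_0^2$, where we have used $|a|_0=0$. Combining this with (32)–(34) yields

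$$\tfrac12(\mathcal Z_j-\mathcal Z_{*j})\ge\Delta\langle f-f_*,f-f_*\rangle+\|g\|_0^2+\tfrac\lambda2\|\dot g\|_0^2\ge0. \tag{35}$$

This proves the lower bound on the cost.

*Step 4: necessity of the order.* Suppose the costs of a sequence of observers of a fixed order $m$ tend to $\sum_j\alpha_j\mathcal Z_{*j}$. Restore the index $j$, and put $f_{jk}(t):=[g_j(t),a_k]$. By (35) and the first inequality in (31), $f_{jk}\to\delta_{jk}f_{*j}$ in the weighted $L^2$ norm, together with first derivatives. The convergence is therefore pointwise on $t\ge0$.

For $t\ge t'$, we have

$$[g_j(t),g_k(t')]=e^{i(\varpi_j-\varpi_k)t'}f_{jk}(t-t').$$

By (26), for each $j$ there are $m_{*j}+1$ nonnegative times at which the matrix of the values $f_{*j}(t-t')$ is positive definite. The Gram matrix of all the corresponding rows $g_j(t)$, with respect to $[\cdot,\cdot]$, thus converges to a positive definite matrix of order $d+\sum_jm_{*j}$. The matrix $2i\Theta$ has only $d+m$ positive eigenvalues. Hence $m\ge\sum_jm_{*j}$. ∎

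## VIII. ASYMPTOTIC BEHAVIOUR OF THE OPTIMAL ORDER

We return to the one-mode regulator problem. The following lemma describes the part $V_2$ of the cost, which is all that would remain if $\sigma$ were zero.

**Lemma 5.** *Let $\chi>0$ be defined by $\lambda\chi(\chi+1)=1$. The minimum of $V_2$ over $x_1>\dots>x_N>0$ with $\sum_jx_j=1$ is $\lambda\Delta(\chi+\chi^2/N)$. It is attained at $x_j=2\chi/(Nz_j)$, where $z_1<\dots<z_N$ are the zeros of the Laguerre polynomial $L_N^{(2\chi-1)}$.*

*Proof.* By (17), $V_2/\Delta=\sum_j(x_j^2+\lambda w_j^2)$. Also, $\sum_jw_j=0$ and

$$2\sum_jx_jw_j=-\sum_{j\ne k}x_jx_k=\sum_jx_j^2-1.$$

Completing the square gives

$$\frac{V_2}{\lambda\Delta}=\chi+\frac{\chi^2}N+\sum_j\Big(w_j+\chi x_j-\frac\chi N\Big)^2.$$

The zeros $z_j$ are positive and simple, and the Laguerre differential equation gives $2\sum_{k\ne j}(z_j-z_k)^{-1}=1-2\chi/z_j$; see [13, Sec. 6.7]. For the stated $x$, this is $w_j=\chi/N-\chi x_j$, so all the squares vanish. Summing these relations also shows that $\sum_jx_j=1$. ∎

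Thus, without observer fluctuations, the optimal cost would strictly decrease at every order. The saturation in Theorem 3 is caused by $\sigma>0$.

**Theorem 5.** *Suppose (11) holds with $\gamma=0$, and let $\sigma$ be fixed. Then*

$$m_*\sim\Big(\sqrt{1+\frac4\lambda}-1\Big)\frac\Delta\sigma\qquad\text{as }\Delta\to\infty\text{ with }\lambda\text{ fixed}, \tag{36}$$

$$m_*\sim\Big(\frac{3\pi\Delta}{2\lambda\sigma}\Big)^{2/3}\qquad\text{as }\lambda\to0\text{ with }\Delta\text{ fixed}. \tag{37}$$

*Proof.* Let $V$ and $V_2$ denote their values at the optimum. By (23) and (24), it suffices to find the asymptotics of $\kappa=V+V_2$.

Lemma 5 gives $V\ge V_2\ge\lambda\Delta\chi$. Its minimizer, and the value of $V_1$ there, do not depend on $\Delta$. Using this minimizer as a trial point and then letting $N\to\infty$, we obtain $\limsup_{\Delta\to\infty}V/\Delta\le\lambda\chi$. Hence $\kappa\sim2\lambda\Delta\chi$, which proves (36).

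For (37), put $\epsilon:=\lambda\sigma/\Delta$ and $\beta:=(3\pi/(2\epsilon))^{1/3}$. Let $f_0$ be the Fourier transform of the probability density

$$\rho_0(\omega):=\frac\epsilon{2\pi}\max(\beta^2-\omega^2,0),$$

and write $\|f\|^2:=\int_0^\infty e^{-t}|f|^2dt$. After rescaling $\omega$ by $\beta\to\infty$, the Poisson kernel becomes an approximate identity. Hence, uniformly in $\omega$,

$$2\operatorname{Re}\int_0^\infty e^{-t}\bar f_0(t)e^{-i\omega t}dt=\int\frac{2\rho_0(\omega')\,d\omega'}{1+(\omega-\omega')^2}=2\pi\rho_0(\omega)+o(\epsilon\beta^2). \tag{38}$$

Direct integration and the Plancherel theorem give

$$\|f_0\|^2\sim\pi\int\rho_0^2=\tfrac25\epsilon\beta^2,\qquad \epsilon\int\omega^2\rho_0=\tfrac15\epsilon\beta^2,\qquad \lambda\|\dot f_0\|^2=O(\lambda\beta)=o(\epsilon\beta^2).$$

Approximating $\rho_0$ by finitely supported measures on $[-\beta,\beta]$ and applying Lemma 4, we obtain

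$$V/\Delta\le\mathcal F(f_0)/\Delta=\big(\tfrac35+o(1)\big)\epsilon\beta^2.$$

In the other direction, expand $\|f_*\|^2$ about $f_0$, and use (38) together with $2\pi\rho_0(\omega)+\epsilon\omega^2\ge\epsilon\beta^2$. This gives

$$V/\Delta\ge\|f_*-f_0\|^2+\lambda\|\dot f_*\|^2+\big(\tfrac35-o(1)\big)\epsilon\beta^2.$$

The first two terms on the right are therefore $o(\epsilon\beta^2)$. It follows that $V/\Delta\sim\frac35\epsilon\beta^2$ and

$$V_2/\Delta=\|f_*\|^2+\lambda\|\dot f_*\|^2\sim\tfrac25\epsilon\beta^2.$$

Hence $\kappa\sim\lambda\sigma\beta^2$, which proves (37). ∎

For a general horizon, $\lambda$ is replaced by $\lambda/\tau^2$. The optimal order thus grows as $\tau^{4/3}$ for long horizons, and in proportion to the number of quanta for hot plants.

## IX. CONCLUSION

We have treated the order of a directly coupled observer as a design variable in the discounted CQF problem. Among equilibrium observers, a finite order is optimal for every plant with a positive semi-definite energy matrix. For the phase-insensitive one-mode problem (11), the Lie-algebraic Lyapunov equation supplies coordinates in which passive synthesis is convex. This settles the existence and uniqueness question of [1] for minimal passive observers in the regulator case, and determines the order at which the cost saturates. For regulator problems of the form (29), the passive solution is optimal among all admissible linear time-invariant observers satisfying (30).

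Two questions remain open. Theorem 1 gives no explicit bound on the order for a general plant. We also have not determined when passive observers are optimal among active ones for a nonzero readout matrix.

## REFERENCES

[1] I. G. Vladimirov and I. R. Petersen, "Directly coupled observers for quantum harmonic oscillators with discounted mean square cost functionals and penalized back-action," arXiv:1602.06498, 2016.

[2] I. G. Vladimirov and I. R. Petersen, "Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action," arXiv:1809.00389, 2018.

[3] I. R. Petersen, "A direct coupling coherent quantum observer," arXiv:1408.0399, 2014.

[4] I. R. Petersen and E. H. Huntington, "A reduced order direct coupling coherent quantum observer for a complex quantum plant," arXiv:1603.04949, 2016.

[5] H. I. Nurdin, M. R. James, and I. R. Petersen, "Coherent quantum LQG control," *Automatica*, vol. 45, pp. 1837–1846, 2009.

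[6] A. O. Caldeira and A. J. Leggett, "Quantum tunnelling in a dissipative system," *Ann. Phys.*, vol. 149, pp. 374–456, 1983.

[7] H. Sandberg, J.-C. Delvenne, and J. C. Doyle, "On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements," arXiv:1009.2830, 2010.

[8] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inform. Control*, vol. 18, pp. 203–219, 1971.

[9] J. A. Carrillo, A. Figalli, and F. S. Patacchini, "Geometry of minimizers for the interaction energy with mildly repulsive potentials," arXiv:1607.08660, 2016.

[10] D. Kazhdan, B. Kostant, and S. Sternberg, "Hamiltonian group actions and dynamical systems of Calogero type," *Comm. Pure Appl. Math.*, vol. 31, pp. 481–507, 1978.

[11] S. N. M. Ruijsenaars, "Action-angle maps and scattering theory for some finite-dimensional integrable systems. I," *Comm. Math. Phys.*, vol. 115, pp. 127–165, 1988.

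[12] L. Fehér and C. Klimčík, "On the duality between the hyperbolic Sutherland and the rational Ruijsenaars-Schneider models," *J. Phys. A*, vol. 42, 185202, 2009.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[14] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, vol. 14, pp. 153–158, 1969.

[15] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.

[16] J. Williamson, "On the algebraic problem concerning the normal forms of linear dynamical systems," *Amer. J. Math.*, vol. 58, pp. 141–163, 1936.
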